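# THE LIMITS OF CONFORMALIZED SURVIVAL ANALYSIS WITH AN EVENT CLASSIFIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Davidov et al. (2025) calibrate lower predictive bounds from right-censored data using one piece of side information: the probability $\pi(x)$ that a subject's event is observed. We determine which prediction sets this information can support. Under conditionally independent censoring, with atomless covariates and $0<\pi<1$, we prove a constraint that every valid procedure obeys at every sample size, even if it knows $\pi$ exactly. The constraint is asymptotically sharp when the observed times have atomless conditional laws. For bounded sets and atomless event times it has a closed form: a covered event counts with weight $\max\{1,\eta/\pi\}$, where $\eta$ is an isotonic regression of the event indicator on follow-up time. This gives the largest fraction of subjects who can receive a finite upper bound. It also gives a method for two-sided intervals that is valid in finite samples, for bounded weights and up to their estimation error. At 90% coverage, the largest fraction is 20% in an exponential example with half the subjects censored, and 100% in an example with 47.5% early dropout.

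## 1 INTRODUCTION

A survival study records covariates $X$, a follow-up time $\tilde T=\min(T,C)$ and an event indicator $e=\mathbb I\{T<C\}$. Here $X$ lies in a standard Borel space $\mathcal X$, $T\in(0,\infty)$ is the survival time, and $C\in(0,\infty]$ is the censoring time. The dataset $\mathcal D$ consists of $n$ i.i.d. copies of $(X,\tilde T,e)$. We make the following assumption throughout.

**Assumption 1.1.** $C\perp T\mid X$, *and* $\pi(x)=\mathbb P(e=1\mid X=x)$ *takes values in* $(0,1)$.

Most calibration methods for such data need a model for $C\mid X$ or $T\mid X$, and neither variable is fully observed. Davidov et al. (2025) showed that a lower predictive bound (LPB) can be calibrated with much less. It suffices to estimate $\pi$, which is an ordinary classification problem.

### 1.1 WHAT CAN AN EVENT CLASSIFIER CERTIFY?

Their argument rests on the fact that, given $X$, uncensored subjects tend to fail early. Calibrating on these subjects is therefore conservative for an LPB, but the same bias makes it invalid for an upper predictive bound (UPB). It is not evident that $\pi$ is of any use for a two-sided interval.

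To study all methods at once, we describe a prediction set by a *profile*, a Borel map $\varphi:\mathcal X\times(0,\infty)\to[0,1]$. The value $\varphi(x,t)$ is the probability that $t$ belongs to the set issued at $x$. An ordinary set $A(x)$ is identified with its indicator. The coverage is $\mathrm{cov}_P(\varphi)=\mathbb E_P[\varphi(X,T)]$. A *procedure* is a profile $\hat\varphi$ that depends in a jointly Borel way on $\mathcal D$ and an independent random seed.

**Definition 1.1.** *Let $\mathcal M(\pi)$ contain all laws that satisfy Assumption 1.1 with a given function $\pi$. A procedure, which may depend on $\pi$, is* marginally valid *if $\mathbb E_P[\mathrm{cov}_P(\hat\varphi)]\ge1-\alpha$ for all $P\in\mathcal M(\pi)$. It is* PAC-valid *if $\mathbb P_P(\mathrm{cov}_P(\hat\varphi)\ge1-\alpha)\ge1-\delta$ for all $P\in\mathcal M(\pi)$. Here $\alpha,\delta\in(0,1)$.*

With exact and bounded weights, Theorem 3.1 of Davidov et al. is PAC validity at level $\alpha+O(n^{-1/2})$. A limit on valid procedures therefore limits every extension of that guarantee.

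### 1.2 OUR CONTRIBUTIONS

The impossibility results below assume atomless covariates. The sharpness results and the formulas for bounded sets assume that observed event times are atomless given $X$.

We define a functional $\Psi_P(\varphi)$ of the observed law and prove that it constrains every valid procedure, including randomized ones. Any profile with $\Psi_P(\varphi)>1-\alpha$ is asymptotically attainable, under a condition on censoring atoms that bounded sets always meet (Theorem 3.1). For bounded sets we compute $\Psi_P$ by isotonic regression (Theorem 3.2). The formula leads to a calibration method that attains the limit when its weights are exact and bounded and its isotonic fit is accurate (Theorem 3.3). We then find the exact miscoverage cost of giving a subject a finite UPB (Theorem 3.4).

For bounded sets, $\pi$ improves on naive calibration at $x$ exactly when focusing improves some LPB at $x$ (Proposition 3.1). For LPBs, a simpler case, our limit reduces to the oracle fused bound of Davidov et al. (Proposition 3.2).

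## 2 BACKGROUND AND RELATED WORK

### 2.1 CALIBRATION WITHOUT SIDE INFORMATION

Naive calibration counts a subject as covered only when the data prove it. For an LPB at $q$, it bounds the miscoverage by $\mathbb P(\tilde T<q\mid X)$. Candès et al. (2023) show that this cannot be improved with continuous covariates and no side information.

For a bounded set $A$, naive calibration certifies only $\mathbb P(e=1,\tilde T\in A\mid X)$. The closest work on two-sided intervals is that of Holmes & Marandon (2024). They need no assumption on censoring and give finite UPBs to subjects classified as uncensored. Their analysis counts every censored subject with a finite UPB as an error. They also note that a finite UPB is impossible when follow-up ends too early to identify the tail of $T$. Our limit can bind even when the whole law of $T$ is identified.

### 2.2 CALIBRATION WITH WEIGHTS

Lemma B.1 of Davidov et al. (2025) states that $\mathbb P(T<q\mid X)\le\mathbb P(\tilde T<q\mid X,e=1)$. Their focused method estimates the right side using weights $1/\pi(X)$. Their fused method learns which of the naive and focused bounds is smaller. With an oracle choice, its population value is

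$$\alpha_{\rm fused}(L)=\mathbb E\min\{\mathbb P(\tilde T<L(X)\mid X),\ \mathbb P(\tilde T<L(X)\mid X,e=1)\}.$$

Other methods model the conditional censoring or survival distribution (Gui et al., 2024; Sesia & Svetnik, 2024; Farina et al., 2025; Si & Qiu, 2025). Some produce two-sided sets (Yi et al., 2025; Mao, 2026). They rely on information other than $\pi$, so their guarantees do not conflict with our limits. Jain et al. (2026) use isotonic regression for a different task, recalibrating fitted survival probabilities.

Our proofs borrow three standard devices. Hiding a latent variable in a continuous covariate follows Shah & Peters (2020) and Barber (2020). Splitting a law into two-point laws with the same mean is familiar from Skorokhod embedding. Our duality is of weak optimal transport type (Gozlan et al., 2017), although we prove it directly.

## 3 THE LIMIT AND A METHOD THAT ATTAINS IT

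Let $\nu_x$ and $\mu_x$ be the laws of $\tilde T$ given $(X=x,e=1)$ and given $(X=x,e=0)$. When $x$ is fixed, we omit it and condition on it.

### 3.1 CERTIFIABLE COVERAGE

An *elementary law* is indexed by $\theta=(c,t,d,s,g)$, where $0<c\le t<d\le s<\infty$ and $g\in[\pi,1]$. Under it, $T$ and $C$ are independent, with

$$T\sim g\,\delta_t+(1-g)\,\delta_s,\qquad C\sim(1-\pi/g)\,\delta_c+(\pi/g)\,\delta_d.$$

One observes an event at $t$ with probability $\pi$, censoring at $c$ with probability $1-\pi/g$, and censoring at $d$ with probability $\pi/g-\pi$. A distribution $M$ over $\theta$ *matches* the observed law if its $t$-marginal is $\nu$ and

$$b_M:=\int\big[(1-\pi/g)\delta_c+(\pi/g-\pi)\delta_d\big]\,dM\quad\text{equals}\quad b:=(1-\pi)\mu .$$

We define the *certifiable coverage* by

$$\psi_x(\varphi)=\inf_{M\text{ matching at }x}\int\big[g\,\varphi(x,t)+(1-g)\,\varphi(x,s)\big]\,dM,\qquad\Psi_P(\varphi)=\mathbb E[\psi_X(\varphi)].\tag{1}$$

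The next lemma explains why these laws suffice. It is proved in Appendix A.

**Lemma 3.1.** *Let $T\perp C$ and $\mathbb P(T<C)=\pi\in(0,1)$. Some mixture of elementary laws reproduces both the law of $(\tilde T,e)$ and the law of $T$. In particular, $\psi(\varphi)\le\mathbb E[\varphi(T)]$.*

### 3.2 ISOTONIC CALIBRATION

For a Borel set $A$, put

$$Y=e\,\mathbb I\{\tilde T\in A\},\qquad R=Y+1-e .$$

Thus $R=1$ for covered events and for censored subjects. Given a weight $w\ge1$ and a nondecreasing function $\eta:(0,\infty)\to[0,1]$, define the score

$$h_{A,w,\eta}=\begin{cases}Y,&w\,\eta(\tilde T)\le1,\\ w\,R\,\big(2e\,\eta(\tilde T)-\eta(\tilde T)^2\big),&w\,\eta(\tilde T)>1.\end{cases}\tag{2}$$

Fused calibration switches between a naive and a weighted score according to $X$. The score (2) also switches according to time.

Let $S=\{t:w\eta(t)>1\}$. Every elementary law satisfies

$$\mathbb E[Y\,\mathbb I\{\tilde T\notin S\}]\le\mathbb P(T\in A\setminus S),\qquad\frac1\pi\mathbb E[R(2e\eta-\eta^2)\,\mathbb I\{\tilde T\in S\}]\le\mathbb P(T\in A\cap S).\tag{3}$$

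The first inequality is immediate. In the second, the left side is nonpositive unless $t\in A\cap S$. In that case $d\in S$ and $\eta(d)\ge y:=\eta(t)$, so the left side is at most

$$2y-y^2-(1/g-1)y^2=g-(y-g)^2/g\le g .$$

Both inequalities are linear in the law. They therefore hold for mixtures and, by Lemma 3.1, under Assumption 1.1. Taking $w=1/\pi$ gives

$$\mathbb E[h_{A,1/\pi,\eta}]\le\psi(A).\tag{4}$$

Let $\eta_A$ be the *isotonic regression* of $e$ on $\tilde T$ among subjects with $R=1$. It minimizes $\mathbb E[R(e-\eta(\tilde T))^2]$ over nondecreasing $\eta$, and we take it with values in $[0,1]$. Theorem 3.2 will show that it is the best choice in (4) for bounded $A$.

**Algorithm 1 (isotonic calibration).**

1. From independent training data $\mathcal D_{\rm tr}$, fit nested bounded sets $A_1(x)\subset\dots\subset A_K(x)$, weights $\hat w(x)\in[1,\gamma]$, and estimates $\hat\eta_j(x,t)\in[0,1]$ of $\eta_{A_j(x)}$ that are nondecreasing in $t$.
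2. Let $H_j$ be the average of $h_j=h_{A_j(X),\hat w(X),\hat\eta_j(X,\cdot)}$ over the $n$ calibration points.
3. Let $\hat\jmath$ be the smallest $j$ such that $H_{j'}\ge1-\alpha+\gamma\sqrt{2\log(1/\delta)/n}$ for all $j'\ge j$.
4. Return $A_{\hat\jmath}$, or $(0,\infty)$ if no index qualifies.

Step 3 is fixed-sequence testing, as in Angelopoulos et al. (2021).

### 3.3 THEORETICAL GUARANTEES

Put $\varphi_*(x,d)=\inf_{s\ge d}\varphi(x,s)$. Call $(P,\varphi)$ *regular* if, for almost all $x$, $\nu_x$ is atomless and $\mu_x$ has no atom at a discontinuity of $\varphi_*(x,\cdot)$. This holds whenever $\tilde T\mid X$ is atomless. Bounded sets have $\varphi_*=0$, so for them arbitrary censoring atoms are allowed.

**Theorem 3.1** (The limit for all procedures). *Let $P\in\mathcal M(\pi)$ have atomless $P_X$.*

*(a) For every $n$ and every marginally valid procedure, the mean profile $\bar\varphi(x,t)=\mathbb E_P[\hat\varphi(x,t)]$ satisfies $\Psi_P(\bar\varphi)\ge1-\alpha$.*

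*(b) Fix a profile $\varphi$ with $\Psi_P(\varphi)<1-\alpha$. For every $n$, a PAC-valid procedure outputs $\hat\varphi\le\varphi$ with $P$-probability at most $\delta$.*

*(c) If $(P,\varphi)$ is regular and $\Psi_P(\varphi)>1-\alpha$, there is a sequence of procedures, valid in both senses at every $n$, that outputs $\varphi$ with $P$-probability tending to one.*

The procedures in (c) are tuned to $P$, but are valid on all of $\mathcal M(\pi)$. The proof is in Appendix B, and the remaining proofs are in Appendix C.

**Theorem 3.2** (Closed form for bounded sets). *At any $x$ where $\nu_x$ is atomless, every bounded Borel set $A$ satisfies*

$$\psi_x(A)=\mathbb E\left[e\,\mathbb I\{\tilde T\in A\}\max\Big\{1,\frac{\eta_A(\tilde T)}{\pi(x)}\Big\}\ \Big|\ X=x\right]=\mathbb E[h_{A,1/\pi,\eta_A}\mid X=x].$$

**Theorem 3.3** (Validity and efficiency of Algorithm 1). *Condition on $\mathcal D_{\rm tr}$.*

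*(a) Whatever the fits $\hat\eta_j$, with probability at least $1-\delta$ the output has coverage at least*

$$1-\alpha-\mathbb E\big[(\pi(X)\hat w(X)-1)_+\big].$$

*(b) Suppose $\hat w=1/\pi\le\gamma$, and let $\varepsilon=\max_j\{\Psi_P(A_j)-\mathbb E[h_j]\}$. With probability at least $1-\delta$, we have $\hat\jmath\le j$ for every $j$ with*

$$\Psi_P(A_j)\ge1-\alpha+\varepsilon+2\gamma\sqrt{2\log(K/\delta)/n}.$$

*If the $\nu_x$ are atomless and $\hat\eta_j(x,\cdot)=\eta_{A_j(x)}$, then $\varepsilon=0$.*

For atomless $P_X$, Theorem 3.1(b) gives the matching lower bound. Any PAC-valid choice from a fixed nested family selects a set with $\Psi_P(A_j)<1-\alpha$ with probability at most $\delta$. Note also that only overestimated weights enter part (a), so truncating large weights never increases the coverage deficit in that bound.

We next ask who can receive a finite UPB at all. Let $\eta_x$ be the isotonic regression of $e$ on $\tilde T$ given $X=x$, with no subjects discarded. Define

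$$\beta(x)=1-\mathbb E\big[\max\{\pi(x),\eta_x(\tilde T)\}\mid X=x,\ e=1\big].$$

**Theorem 3.4** (The cost of a finite upper bound). *Let $P\in\mathcal M(\pi)$, with $P_X$ and almost all $\nu_x$ atomless. At every $n$, any marginally valid, possibly randomized UPB $\hat U(x)\in(0,\infty]$ satisfies*

$$\mathbb E_P\big[\beta(X_{\rm test})\,\mathbb I\{\hat U(X_{\rm test})<\infty\}\big]\le\alpha .$$

*Conversely, let $B:\mathcal X\to[0,1]$ be Borel with $\mathbb E[B(X)\beta(X)]<\alpha$. Some sequence of valid randomized UPBs has $\mathbb P_P(\hat U(x)<\infty)\to B(x)$. Hence the supremum of the fraction of subjects who can receive a finite UPB is $\sup\{\mathbb E[B]:\mathbb E[B\beta]\le\alpha\}$.*

The upper endpoint of a valid interval is a valid UPB, so the bound also covers two-sided methods. The next result compares $\beta$ with the naive cost $1-\pi$.

**Proposition 3.1.** *Fix $x$ with $\nu$ atomless, and let $\omega=\inf_{u\ge0}\{\nu(0,u]+\mu(u,\infty)\}$. Then*

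$$(1-\pi)\,\omega\le\beta\le(1-\pi)\min\{1,\omega/\pi\}.$$

*Moreover, $\psi(A)=\mathbb P(e=1,\tilde T\in A)$ for all bounded $A$ if and only if $\nu(u,\infty)\le\mu(u,\infty)$ for all $u$.*

For fixed $\pi$, a finite UPB is thus cheap precisely when some time threshold nearly separates earlier censoring from later events. The last condition says that the focused LPB bound never beats the naive one.

**Proposition 3.2** (Lower bounds). *For every Borel function $L$, $\Psi_P([L,\infty))=1-\alpha_{\rm fused}(L)$. If $P_X$ is atomless, every PAC-valid LPB satisfies $\mathbb P_P(\alpha_{\rm fused}(\hat L)\le\alpha)\ge1-\delta$.*

## 4 EXAMPLES

The values below are population calculations. In each example $X$ is uniform on $[0,1]$ and independent of $(T,C)$. The procedure knows $\pi$ but is not told that $X$ is irrelevant. We take $\alpha=0.1$.

**Exponential censoring.** Let $T$ and $C$ be independent $\mathrm{Exp}(1)$ variables. Then $\pi=\eta_x=\beta=1/2$. At most 20% of subjects can receive a finite UPB, at any sample size, although the law of $T$ is identified. Applying focused calibration directly to a UPB would solve $1-e^{-2u}=0.9$ and achieve coverage $1-\sqrt{0.1}\approx0.68$.

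**Early dropout.** Let $T\sim\mathrm{Exp}(1)$, and let $c_0$ be its 5% quantile. Independently, let $C$ equal $c_0$ or $\infty$ with equal probability. Then $\pi=0.525$, so naive calibration cannot certify more than 52.5% coverage for a bounded set. For $A=(0,u]$ with $u>c_0$, we can take $\eta_A=2/21$ up to $c_0$ and $\eta_A=1$ afterwards. Hence

$$\psi((0,u])=0.05+\frac{0.95-e^{-u}}{1.05}.$$

This reaches 0.9 at $u\approx2.86$, compared with the true quantile $2.30$. Asymptotically, every subject can receive a finite UPB.

**Randomization.** Let $C=1$ with probability $1/4$ and $C=6$ otherwise. Independently, let $T$ be uniform on $(2,3)$, uniform on $(4,5)$, or equal to 7, each with probability $1/3$. Then $\pi=1/2$, $\psi((0,3])=1/4$ and $\psi((0,5])=2/3$.

Let $\varphi$ choose between these two sets by a fair coin. In a matching $M$, censoring after the event time accounts for exactly the mass at 6, which forces $\int g^{-1}dM=3/2$. By Cauchy–Schwarz,

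$$\psi(\varphi)\ge\tfrac23\Big(\int\sqrt\varphi\,d\nu\Big)^2>0.485>\tfrac12\big(\tfrac14+\tfrac23\big).$$

Randomizing a UPB can therefore certify more than the average of its realizations. This is why Theorem 3.1(a) concerns the mean profile.

## 5 DISCUSSION

An event classifier can support two-sided survival prediction, to an extent governed by an isotonic regression of the event indicator on follow-up time. Our impossibility results use laws that vary rapidly with $x$. The accurate-weights guarantee of Davidov et al. covers such laws, but smoothness assumptions, discrete covariates or a correct censoring model can permit more.

We have not derived rates for learning $\eta_A$, which affects efficiency but not validity. For general profiles, we give a primal and a dual description of $\Psi_P$ but no closed form.

## A PROOF OF LEMMA 3.1

Let $F$ be the law of $T$ and $G(t)=\mathbb P(C>t)$, so that $\int G\,dF=\pi$. Let $F_+$ and $F_-$ be the restrictions of $F$ to $\{G>\pi\}$ and $\{G<\pi\}$. Put $a=\int(G-\pi)\,dF_+=\int(\pi-G)\,dF_-$. If $a=0$, both restrictions vanish. Otherwise,

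$$F_++F_-=\frac1a\iint\big[(\pi-G(s))\,\delta_t+(G(t)-\pi)\,\delta_s\big]F_+(dt)F_-(ds).$$

With the law of $C$ held fixed, the laws of $T$ and $(\tilde T,e)$ are linear in $F$. It therefore suffices to treat two cases.

*Case 1: $F=\delta_t$ with $G(t)=\pi$.* Use $\theta=(c,t,t+1,t+1,1)$, with $c$ drawn from the law of $C$ given $C\le t$.

*Case 2: $F=p\delta_t+(1-p)\delta_s$, with $G(t)>\pi>G(s)$ and $pG(t)+(1-p)G(s)=\pi$.* Here $t<s$. Let $\Lambda_0$ be the law of $C$ given $C\le t$, or $\delta_t$ if that event is null. Let $\Lambda_1$ be the law of $C$ given $t<C\le s$. Since $(1-p)(G(t)-G(s))=G(t)-\pi$, the censored part of the observed law is

$$b=(1-G(t))\Lambda_0+(G(t)-\pi)\Lambda_1 .$$

With probability $pG(t)/\pi$, use $\theta=(c,t,d,s,\pi/G(t))$ with $c\sim\Lambda_0$ and $d\sim\Lambda_1$. With the remaining probability $(1-p)G(s)/\pi$, use $\theta=(c,s,s+1,s+1,1)$ with $c\sim b/(1-\pi)$.

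Both branches have censored part $b$. The event masses are $pG(t)$ at $t$ and $(1-p)G(s)$ at $s$, as required. Finally, $T\in\{t,s\}$, and $T=t$ with probability $(pG(t)/\pi)(\pi/G(t))=p$. ∎

## B PROOF OF THEOREM 3.1

We use the following selection result (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50). In standard Borel spaces, the infimum of a bounded Borel function over the nonempty sections of a Borel set is universally measurable and has universally measurable $\epsilon$-minimizers. Thus (1) is well defined, and nearly optimal matching kernels $x\mapsto M_x$ exist. They can be made Borel by a change on a null set.

### B.1 THE LOWER BOUND

Given a matching kernel, define $P^*$ by drawing $X\sim P_X$, then $\theta\sim M_X$, and then $(T,C)$ from the elementary law $\theta$. The observed data have the same law under $P^*$ as under $P$.

**Lemma B.1.** *If $P_X$ is atomless, a procedure that is valid on $\mathcal M(\pi)$, in either sense, satisfies the same guarantee under $P^*$.*

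*Proof.* Write $\theta=\vartheta(X,V)$ with $V$ uniform and independent of $X$. Partition $\mathcal X$ into $N$ cells of mass $1/N$, and draw independent uniforms $\mathbf V=(V_1,\dots,V_N)$. Let $Q_{\mathbf V}$ have covariate law $P_X$ and use the elementary law $\vartheta(x,V_i)$ for $x$ in cell $i$. Almost surely, $Q_{\mathbf V}\in\mathcal M(\pi)$.

Draw $\mathcal D$ from $Q_{\mathbf V}$. The $n$ covariates lie in distinct cells except with probability at most $n^2/N$, and then their latent uniforms are independent. The unconditional law of $\mathcal D$ is therefore within $n^2/N$ in total variation of its law under $P^*$.

Now condition on $\mathcal D$, the seed, and the $V_i$ of the visited cells. The coverage $\mathrm{cov}_{Q_{\mathbf V}}(\hat\varphi)$ is a sum of cell contributions in $[0,1/N]$. Those from unvisited cells are independent, and their means are the corresponding contributions to $\mathrm{cov}_{P^*}(\hat\varphi)$. Hence

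$$\mathbb E\,\big|\mathrm{cov}_{Q_{\mathbf V}}(\hat\varphi)-\mathrm{cov}_{P^*}(\hat\varphi)\big|\le n/N+N^{-1/2}.$$

Average the guarantee over $\mathbf V$ and let $N\to\infty$. This proves the marginal claim. In the PAC case it gives $\mathbb P_{P^*}(\mathrm{cov}_{P^*}(\hat\varphi)<1-\alpha-\epsilon)\le\delta$ for every $\epsilon>0$. Let $\epsilon\downarrow0$. ∎

For part (a), $\bar\varphi$ is the same under $P$ and every $P^*$. Lemma B.1 gives $\mathrm{cov}_{P^*}(\bar\varphi)\ge1-\alpha$, and we take the infimum over kernels. For part (b), choose a kernel with $\mathrm{cov}_{P^*}(\varphi)<1-\alpha$. Every output $\hat\varphi\le\varphi$ then undercovers under $P^*$, and undercoverage has probability at most $\delta$.

### B.2 DUALITY

Fix $x$ at which the regularity conditions hold. The function $\varphi_*$ is nondecreasing. Let $\underline\varphi$ be its left-continuous version on $[0,\infty]$, with $\underline\varphi(0)=0$. It is lower semicontinuous, is at most $\varphi_*$, and equals $\varphi_*$ $\mu$-almost everywhere.

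Let $\mathcal K$ be the set of probability measures with $t$-marginal $\nu$ on the compact space

$$\{(c,t,d,g)\in[0,\infty]^3\times[\pi,1]:c\le t\le d\}.$$

This relaxation permits $d=t$. Define

$$J(M)=\int\big[g\,\varphi(t)+(1-g)\,\underline\varphi(d)\big]\,dM .$$

**Lemma B.2.** *If $M\in\mathcal K$ and $b_M=b$, then $\psi(\varphi)\le J(M)$.*

*Proof.* Set $c=t$ where $g=\pi$, and $d=t+1$ where $g=1$. This changes neither $J$ nor $b_M$. Since $b$ does not charge $0$ or $\infty$, all times now lie in $(0,\infty)$ almost surely.

Let $m=(\pi/g-\pi)M$, and note that $(1-g)M=(g/\pi)m$. The $d$-marginal of $m$ is at most $b$, so we may replace $\underline\varphi$ by $\varphi_*$ in $J(M)$.

It remains to remove the set $\{d=t\}$. Let $\rho$ be the $t$-marginal of $m$ on this set. Then $\rho\le\nu$, so $\rho$ is atomless. If $\rho\ne0$, cut $(0,\infty)$ into $N\ge2$ consecutive intervals $I_1,\dots,I_N$ of equal $\rho$-mass. Modify the components with $d=t$ as follows.

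- If $t\in I_i$ with $i<N$, redraw $d$ from $\rho(\cdot\mid I_{i+1})$.
- If $t\in I_N$, keep $c$ with probability $(1-\pi/g)/(1-\pi)$, and otherwise redraw it from $\rho(\cdot\mid I_1)$. Then set $g=1$ and $d=t+1$.

This cyclically permutes equal amounts of censoring mass, so it preserves $b_M$. Now $c\le t<d$ almost surely. Because $\varphi_*$ is nondecreasing, the first modification raises the cost by at most

$$\frac1\pi\sum_{i<N}\Big(\int_{I_{i+1}}\varphi_*\,d\rho-\int_{I_i}\varphi_*\,d\rho\Big)\le\frac1{\pi N}.$$

The second raises the cost of each affected component by at most $1-g$, for a total of at most $\rho(I_N)/\pi\le1/(\pi N)$. Finally, select $s\ge d$ with $\varphi(s)\le\varphi_*(d)+1/N$. The result is a matching mixture of cost at most $J(M)+(1+2/\pi)/N$. Let $N\to\infty$. ∎

For a continuous function $k$ on $[0,\infty]$, define

$$f_k(t)=\frac1\pi\inf\big\{g\varphi(t)+(1-g)\varphi(s)-(1-\pi/g)k(c)-(\pi/g-\pi)k(d)\big\},$$

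where the infimum is over elementary laws with event time $t$. Put $h^k=e\,f_k(\tilde T)+(1-e)\,k(\tilde T)$. Integrating the definition of $f_k$ against a matching mixture gives

$$\mathbb E[h^k]\le\psi(\varphi)\le\mathbb E[\varphi(T)].\tag{5}$$

This holds for every independent pair $(T,C)$ with event probability $\pi$, regular or not.

**Lemma B.3.** *Under the regularity conditions, $\sup_k\mathbb E[h^k]=\psi(\varphi)$.*

*Proof.* The set $\mathcal K$ is convex and weakly compact. The term $\int g\varphi(t)\,dM$ is continuous on $\mathcal K$, because approximating $\varphi$ in $L^1(\nu)$ by continuous functions approximates this term uniformly. Thus $J$ is affine and lower semicontinuous. Sion's (1958) minimax theorem gives

$$\min_{M\in\mathcal K:\,b_M=b}J(M)=\sup_k\Big\{\int k\,db+\min_{M\in\mathcal K}\Big[J(M)-\int k\,db_M\Big]\Big\}.$$

The left side is at least $\psi(\varphi)$ by Lemma B.2. The inner minimum is at most $\pi\int f_k\,d\nu$: select near-minimizers in the definition of $f_k$, and use $\underline\varphi(d)\le\varphi(s)$. The right side is therefore at most $\sup_k\mathbb E[h^k]$. Combine this with (5). ∎

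### B.3 ATTAINABILITY

Let $k_1=0,k_2,\dots$ be dense in $C[0,\infty]$. At each $x$, $\mathbb E[h^k\mid X=x]$ is continuous in $k$. By Lemma B.3, the nonnegative functions $\max_{i\le N}\mathbb E[h^{k_i}\mid X=x]$ increase to $\psi_x(\varphi)$ almost everywhere.

Let $h$ use the maximizing index where $\pi(x)\ge1/N$, and set $h=0$ elsewhere. Then $h$ is bounded. By monotone convergence, $\mathbb E_P[h]>1-\alpha$ for some $N$.

We may also take $h$ Borel. Indeed, after replacing $\varphi(s)$ by $\varphi_*(d)$, the infimum defining $f_k$ can be restricted to rational $c,d,g$. The countably many functions $\varphi_*(\cdot,d)$ and the maximizing index are Borel on a Borel set of full $P_X$-measure. Set $h=0$ off this set.

By (5), $\mathbb E_Q[h]\le\mathrm{cov}_Q(\varphi)$ for all $Q\in\mathcal M(\pi)$. Let $\delta'=\min(\alpha,\delta)$. Output $\varphi$ if the sample mean of $h$ is at least $1-\alpha+\|h\|_\infty\sqrt{2\log(1/\delta')/n}$, and output $(0,\infty)$ otherwise.

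If $\mathrm{cov}_Q(\varphi)\ge1-\alpha$, both outputs have sufficient coverage. If not, Hoeffding's inequality shows that $\varphi$ is returned with probability at most $\delta'$. Both validity properties follow. Under $P$, the law of large numbers shows that $\varphi$ is returned with probability tending to one. This proves part (c). ∎

## C PROOFS FOR BOUNDED SETS AND LOWER BOUNDS

We use the standard optimality conditions for isotonic regression (Barlow et al., 1972, Chapter 7). Write $\eta=\eta_A(\tilde T)$. For every upper set $W\subset(0,\infty)$ and every bounded Borel function $\chi$,

$$\mathbb E[R(e-\eta)\,\mathbb I\{\tilde T\in W\}]\le0,\qquad\mathbb E[R(e-\eta)\,\chi(\eta)]=0.\tag{6}$$

### C.1 PROOF OF THEOREM 3.2

Until the last step, let $A$ be any Borel set, possibly unbounded. Put $v(A)=\mathbb E[Y\max\{1,\eta/\pi\}]$.

*Step 1: the score.* Apply (6) with $\chi(y)=y\,\mathbb I\{y>\pi\}$, and use $Re=Y$. This gives

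$$\mathbb E[R(2e\eta-\eta^2)\,\mathbb I\{\eta>\pi\}]=\mathbb E[Y\eta\,\mathbb I\{\eta>\pi\}].$$

Hence $v(A)=\mathbb E[h_{A,1/\pi,\eta_A}]$, which is at most $\psi(A)$ by (4).

*Step 2: a tail inequality.* Let $\bar g=\max(\pi,\eta_A)$. Let $g_0=\bar g$ on $A$ and $g_0=1$ elsewhere, and put $m(dt)=(\pi/g_0(t)-\pi)\,\nu(dt)$. For $u>0$,

$$m(u,\infty)-b(u,\infty)=\mathbb E\Big[R\,\frac{e-\bar g}{\bar g}\,\mathbb I\{\tilde T>u\}\Big]\le\mathbb E\Big[R\,\frac{e-\eta}{\bar g}\,\mathbb I\{\tilde T>u\}\Big].$$

Put $y=\eta_A(u)$. The event $\{\tilde T>u\}$ is the disjoint union of $\{\eta>y\}$ and $\{\tilde T>u,\eta=y\}$. By the equality in (6), the first part contributes zero, with or without the factor $1/\bar g$. On the second part, $\bar g=\max(\pi,y)$. The last expectation therefore equals

$$\frac{\mathbb E[R(e-\eta)\,\mathbb I\{\tilde T>u\}]}{\max(\pi,y)}\le0 .$$

Thus every upper tail of $m$ is at most the corresponding tail of $b$.

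*Step 3: the mixture.* Match the quantiles of the atomless measure $m$ to those of $b$, starting from the right. By Step 2, this gives a map $d(t)\ge t$ under which the image $m'$ of $m$ satisfies $m'\le b$. Put $d(t)=t$ where the map is undefined. The remainder $b-m'$ has mass $\int(1-\pi/g_0)\,d\nu$.

Draw $t\sim\nu$. Independently draw $z$ from the normalized remainder, or put $z=t$ if the remainder vanishes.

- If $z\le t$, take $(c,d,g)=(z,d(t),g_0(t))$.
- If $z>t$, take $c=t$ and $g=\pi$. Let $d=z$ with probability $(1-\pi/g_0(t))/(1-\pi)$, and $d=d(t)$ otherwise.

In both cases the average censoring measure is $(1-\pi/g_0)\delta_z+(\pi/g_0-\pi)\delta_{d(t)}$, and $g\le g_0(t)$. We have constructed $M\in\mathcal K$ with

$$b_M=b,\qquad\int g\,\mathbb I\{t\in A\}\,dM\le\int_A\bar g\,d\nu=v(A).\tag{7}$$

If $A$ is bounded, then $\underline\varphi=0$. Lemma B.2 and (7) give $\psi(A)\le v(A)$. ∎

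### C.2 PROOF OF THEOREM 3.3

By (3),

$$\mathbb E[h_j\mid X]\le\mathbb P(T\in A_j(X)\mid X)+(\pi(X)\hat w(X)-1)_+ .$$

Suppose some set has coverage below the bound in part (a), and let $j_0$ be the largest such index. Then $\mathbb E[h_{j_0}]<1-\alpha$. Returning any such set requires $H_{j_0}$ to pass the threshold in Step 3 of Algorithm 1. Since $|h_{j_0}|\le\gamma$, Hoeffding's inequality bounds this probability by $\delta$.

For part (b), Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,

$$H_{j'}\ge\Psi_P(A_{j'})-\varepsilon-\gamma\sqrt{2\log(K/\delta)/n}\quad\text{for all }j'.$$

Since $\Psi_P$ is monotone, every $j'\ge j$ then passes. The final claim follows from Theorem 3.2. ∎

### C.3 PROOF OF THEOREM 3.4

We first show that, at each $x$ with $\nu_x$ atomless,

$$\psi((0,u])\uparrow1-\beta\quad\text{as }u\to\infty.\tag{8}$$

Note that $v((0,\infty))=1-\beta$. The mixture (7) for $A=(0,\infty)$ has $\int g\,dM\le1-\beta$. Applying Lemma B.2 to this mixture and the set $(0,u]$ gives $\psi((0,u])\le1-\beta$. Conversely, (4) gives $\psi((0,u])\ge\mathbb E[h_{(0,u],1/\pi,\eta_x}]$. By bounded convergence and Step 1 of Appendix C.1, the right side tends to $1-\beta$.

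For a Borel $B:\mathcal X\to[0,1]$, let $\varphi_{B,u}(x,t)=1-B(x)\,\mathbb I\{t>u\}$. From (1),

$$\Psi_P(\varphi_{B,u})=1-\mathbb E\big[B(X)\{1-\psi_X((0,u])\}\big].\tag{9}$$

Given a valid UPB, put $B_u(x)=\mathbb P_P(\hat U(x)\le u)$. Its mean profile is at most $\varphi_{B_u,u}$. Theorem 3.1(a), (8) and (9) give $\mathbb E[B_u\beta]\le\alpha$. Letting $u\to\infty$ proves the bound.

Conversely, if $\mathbb E[B\beta]<\alpha$, then $\Psi_P(\varphi_{B,u})>1-\alpha$ for some $u$. This profile is the UPB that equals $u$ with probability $B(x)$ and $\infty$ otherwise. It is regular because $\varphi_*=1-B(x)$ is constant in time, so Theorem 3.1(c) applies. Scaling $B$ by a factor just below one handles equality in the final supremum. ∎

### C.4 PROOF OF PROPOSITION 3.1

Let $\eta=\eta_x$ and $S=\{\eta>\pi\}$. Here $R=1$, and we write $\mathbb I_W$ for $\mathbb I\{\tilde T\in W\}$. For any upper set $W$, (6) gives

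$$\pi(1-\pi)\{\nu(W)-\mu(W)\}=\mathbb E[(e-\pi)\mathbb I_W]\le\mathbb E[(\eta-\pi)\mathbb I_W]\le\mathbb E[(\eta-\pi)\mathbb I_S],$$

with equality throughout when $W=S$. Hence $\omega=\nu(S^c)+\mu(S)$. Also, (6) gives $\mathbb E[e(1-\eta)\mathbb I_S]=\mathbb E[(1-e)\eta\,\mathbb I_S]$, so

$$\beta=(1-\pi)\Big\{\nu(S^c)+\frac1\pi\int_S\eta\,d\mu\Big\}.$$

The stated bounds follow from $\pi<\eta\le1$ on $S$, together with $\beta\le1-\pi$, which holds by definition.

Suppose $\nu(u,\infty)\le\mu(u,\infty)$ for all $u$. Take any $A$, with its own $R$, and let $W=\{\eta_A>\pi\}$. Then

$$\mathbb E[R(\eta_A-\pi)\mathbb I_W]=\mathbb E[R(e-\pi)\mathbb I_W]\le\mathbb E[(e-\pi)\mathbb I_W]\le0 .$$

Thus $\mathbb E[R\,\mathbb I_W]=0$, and Theorem 3.2 gives $\psi(A)=\mathbb E[Y]$ for bounded $A$.

Conversely, that identity for all bounded $A$ implies $\beta=1-\pi$ by (8). Then $\nu(S)=0$ by the definition of $\beta$, so $\omega\ge1$. This is the stated tail ordering. ∎

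### C.5 PROOF OF PROPOSITION 3.2

Under an elementary law, $\mathbb P(T<q)$ is at most $\mathbb P(\tilde T<q)$ and at most $\mathbb I\{t<q\}$. Averaging shows that every matching mixture has miscoverage at most

$$\min\{\mathbb P(\tilde T<q),\,\nu(0,q)\}=\pi\nu(0,q)+(1-\pi)\min\{\nu(0,q),\mu(0,q)\}.$$

For equality, draw $t\sim\nu$ and $z\sim\mu$ at a common uniform quantile. Take $\theta=(z,t,t+1,t+1,1)$ if $z\le t$, and $\theta=(t,t,z,z,\pi)$ otherwise. This mixture matches. Given $(t,z)$, the law of $T$ is $\pi\delta_t+(1-\pi)\delta_{\max(t,z)}$, so the bound is attained for all $q$ simultaneously.

The resulting $P^*$ has $\mathrm{cov}_{P^*}([L,\infty))=1-\alpha_{\rm fused}(L)$ for every $L$. This proves the formula, and Lemma B.1 gives the PAC claim. ∎
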